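# Mend: Order-Optimal Accuracy Thresholds for Exact Projection & Approximate Model Counting under Bounded-Degree Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Neurosymbolic layers with satisfaction guarantees usually compile their constraints, at a cost that can be exponential in a width parameter however accurate the network is. We determine, up to absolute constant factors, how much accuracy makes width irrelevant. Suppose that each variable shares clauses with at most $d$ others, and that the network's margins in favour of a feasible label dominate independent draws from a law $\nu$. We define two explicit exponential moments, $\chi_\infty(\nu)$ and $\chi_1(\nu)$. For fixed degree and domain size, and with high probability over the input, our layer Mend (i) computes the exact Euclidean projection in polynomial time if $d\chi_\infty<1/e$, and (ii) gives fully polynomial schemes for constrained sampling and weighted model counting if $d\chi_1<1/(3e)$. Only the constants can be improved. For every bounded $\nu$ (with some negative mass, in the case of projection), the tasks have no polynomial-size circuits once $d\chi_\infty\ge35$ and $d\chi_1\ge400$ respectively, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. For one-hot predictions whose errors are mutually independent, though possibly correlated with the label, the critical error rate for projection is $\Theta(d^{-3})$.

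## 1 Introduction

A network can predict nearly every variable of a large structured output correctly and still almost never produce a valid output. There are two principled remedies. One is to project the prediction onto the feasible region. The other is to condition the predicted distribution on the constraints, which leads to weighted model counting (WMC). Both are intractable in the worst case.

Existing layers obtain tractability from the structure of the constraints. Semantic Probabilistic Layers [2] condition on a compiled circuit. Casper, due to Konathala, Andolfi and Giunchiglia [17], replaces the joint projection by a greedy sequence of single-variable projections, after a compilation that is exponential in the conflict width. This cost leads its authors to treat Sudoku groups separately and to replace grid paths by walks. Accuracy is a second possible source of tractability. Maene et al. [19] show that WMC gradients become easy near convergence. However, the estimators they study tolerate only a $O(1/n)$ fraction of errors among $n$ variables in the worst case.

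We show that a constant error rate suffices for **all constraints of bounded degree**, whatever their width. Our layer, Mend, needs no compilation and no variable ordering. It introduces the constraints gradually, and follows the optimum or the conditioned distribution by changing small connected sets of variables. Every assignment it returns is feasible. Accuracy is needed only for speed and fidelity.

We then prove matching lower bounds, separately for each bounded margin distribution, which survive unlimited offline compilation (Table 1). The threshold is stricter than the familiar one from coding theory. Up to error rates of order $d^{-2}$, the projection differs from the label only on small clusters [18]. Yet computing it becomes hard at order $d^{-3}$.

**Table 1.** Thresholds at degree $d$, under the accuracy model of Section 2 and the hypotheses of Theorems 1–4.

| Task | Polynomial time, with high probability | Hard unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ |
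|---|---|---|
| Exact projection | $d\chi_\infty<1/e$ | $d\chi_\infty\ge35$ |
| Approximate sampling and WMC | $d\chi_1<1/(3e)$ | $d\chi_1\ge400$ |
| One-hot projection, error rate $\delta\le1/3$ | $\delta\le 1/(136d^3)$ | $\delta\ge2000/d^3$ |

## 2 Problem Definition

**Notation.** Let $[n]=\{1,\dots,n\}$, and let $\Delta([h])$ be the probability simplex. For assignments $\mathbf a,\mathbf b$, put $\mathrm{Dis}(\mathbf a,\mathbf b)=\{i:a_i\ne b_i\}$. The assignment $\mathbf a[K\leftarrow\mathbf b]$ equals $\mathbf b$ on $K$ and $\mathbf a$ elsewhere.

**Setting.** Variable $i\in[n]$ has domain $[h_i]$, where $2\le h_i\le h$. Fix a graph $\mathcal G$ on $[n]$ of maximum degree at most $d$. Connected sets and components always refer to $\mathcal G$. The knowledge is a set $\Pi=\{\varphi_1,\dots,\varphi_r\}$ of distinct signed clauses, that is, disjunctions of conditions $a_i\in\mathcal S$. Every scope must be a clique of $\mathcal G$, and we then say that $\Pi$ has *degree at most $d$*. A *model* is an assignment satisfying $\Pi$.

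The network outputs rational vectors $\hat{\mathbf y}_i\in\Delta([h_i])$. We consider two tasks.

*Projection.* Fix a rational $\epsilon\in(0,1)$. As in [17], let $\mathbf z_i^t$ be the Euclidean projection of $\hat{\mathbf y}_i$ onto $\{\mathbf z\in\Delta([h_i]):z_t\ge z_j+\epsilon\ \forall j\ne t\}$, and put $c_i(t)=\|\mathbf z_i^t-\hat{\mathbf y}_i\|_2^2$. A nearest point of the joint feasible region is $(\mathbf z_i^{a_i})_i$, where $\mathbf a$ is a model minimising $\sum_ic_i(a_i)$. The task is to find such a model.

*Probabilistic inference.* Here all entries of $\hat{\mathbf y}$ are positive. Put
$$\mathrm{wt}(\mathbf a)=\prod_i\hat y_{i,a_i},\qquad W=\sum_{\mathbf a\models\Pi}\mathrm{wt}(\mathbf a),\qquad \mu(\mathbf a)=\frac{\mathrm{wt}(\mathbf a)\,\mathbf 1[\mathbf a\models\Pi]}{W}.$$
The task is to sample from $\mu$ and to estimate $W$.

**Accuracy.** Each input has a label $\mathbf y\models\Pi$, which the layer does not see. The *margin* of variable $i$ is
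$$m_i=\min_{t\ne y_i}c_i(t)-c_i(y_i)\quad\text{(projection)},\qquad m_i=\log\frac{\hat y_{i,y_i}}{1-\hat y_{i,y_i}}\quad\text{(probabilistic inference)}.$$
A *predictor* is a joint law of $(\mathbf y,\hat{\mathbf y})$. It is *$\nu$-accurate* if it can be coupled with independent $m_i'\sim\nu$ so that $m_i\ge m_i'$ for all $i$. Nothing else is assumed about the label. In the upper bounds, $\Pi$ may also depend on the input, as under weak supervision, provided that $\mathcal G$ stays fixed.

Let $u(m)=\min(m,2m)$, which counts negative margins twice, and define
$$F(\theta)=\mathbb E_{m\sim\nu}\,e^{-\theta u(m)},\qquad \chi_\infty(\nu)=\inf_{\theta\ge0}F(\theta),\qquad \chi_1(\nu)=\inf_{0\le\theta\le1}F(\theta).$$
Since $u$ is increasing, a $\nu$-accurate predictor satisfies
$$\mathbb E\prod_{i\in U}e^{-\theta u(m_i)}\le F(\theta)^{|U|}\qquad(U\subseteq[n],\ \theta\ge0).\tag{1}$$

**Example 1.** Suppose the predictions are one-hot, and each is wrong independently with probability $\delta\le1/3$. Projection then means finding a model at minimum Hamming distance. The margins are $\pm(1+\epsilon)^2/2$, and
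$$\chi_\infty=\min_{x\ge1}\Big(\frac{1-\delta}{x}+\delta x^2\Big)=\Big(\frac{27}{4}\,\delta(1-\delta)^2\Big)^{1/3}.\tag{2}$$
If a binary predictor makes the same errors but gives probability $1-\delta$ to its guess, then $\chi_1$ also equals (2).

**Goal.** Given $\nu$, we want the largest degree at which each task is tractable for all constraints and all $\nu$-accurate predictors.

## 3 Mend

We treat projection first and probabilistic inference second. Both rest on an elementary exchange property.

**Lemma 1 (Exchange).** *Let $K$ be a union of components of $\mathrm{Dis}(\mathbf a,\mathbf b)$, and put $\mathbf a'=\mathbf a[K\leftarrow\mathbf b]$ and $\mathbf b'=\mathbf b[K\leftarrow\mathbf a]$. On a scope that meets $K$, we have $(\mathbf a',\mathbf b')=(\mathbf b,\mathbf a)$. On every other scope, $(\mathbf a',\mathbf b')=(\mathbf a,\mathbf b)$.*

Indeed, a scope is a clique. If it meets $K$, all of its variables in $\mathrm{Dis}(\mathbf a,\mathbf b)$ therefore lie in $K$.

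### 3.1 Exact Projection

Order assignments lexicographically by the key $\big(\sum_ic_i(a_i),\ \sum_ia_ih^{-i}\big)$. The key is additive over variables, and distinct assignments have distinct keys. Mend maintains the least model of the clauses seen so far.

> **Algorithm 1: Project$(\hat{\mathbf y},\Pi,L)$**
>
> 1. Let $\mathbf a$ be the least unconstrained assignment.
> 2. For $j=1,\dots,r$, if $\mathbf a$ violates $\varphi_j$:
>    - List the models $\mathbf b$ of $\{\varphi_1,\dots,\varphi_j\}$ for which $\mathrm{Dis}(\mathbf a,\mathbf b)$ is connected, meets the scope of $\varphi_j$, and has size at most $L$.
>    - If the list is empty, increase $L$ until it is not.
>    - Replace $\mathbf a$ by the least member of the list.
> 3. Return $\mathbf a$ and $(\mathbf z_i^{a_i})_i$.

For exactness, consecutive optima must be close to each other. It does not suffice that each differs from the label only on small clusters, because the clusters of two optima can interlock. The next lemma controls this and explains the function $u$: one prediction error can pay for a deviation in both optima.

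**Lemma 2 (Two optima).** *Let $\mathbf a$ and $\mathbf b$ be minimum-cost models of two subsets of $\Pi$. Every component $U$ of $\mathrm{Dis}(\mathbf a,\mathbf y)\cup\mathrm{Dis}(\mathbf b,\mathbf y)$ satisfies $\sum_{i\in U}u(m_i)\le0$.*

**Theorem 1 (Projection).** *Algorithm 1 returns a model whenever $\Pi$ is satisfiable. Fix $d,h,\nu$ and $\rho$ with $ed\chi_\infty(\nu)<\rho<1$. For $\eta\in(0,1)$, take*
$$L=\Big\lceil\log_{1/\rho}\frac{n}{(1-\rho)\eta}\Big\rceil .$$
*For every $\nu$-accurate predictor, with probability at least $1-\eta$ the algorithm returns the exact projection in $\tilde O\big(n\,(n/\eta)^{\log(edh)/\log(1/\rho)}\big)$ arithmetic operations.*

The proofs are in Appendix B. The exponent of $n$ can be taken arbitrarily close to $1$ as $\chi_\infty\to0$.

### 3.2 Probabilistic Inference

Let $v(\mathbf a)$ be the number of violated clauses, and put $\lambda=r/(r+1)$. We tighten the constraints through the distributions
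$$\mu_j(\mathbf a)=\mathrm{wt}(\mathbf a)\,\lambda^{j\,v(\mathbf a)}/W_j,\qquad j=0,1,\dots,$$
where $W_j$ is the normalising constant. Let $\mathcal K$ be the family of nonempty connected sets of size at most $L$. A *block update* for $\mu_j$ picks $K\in\mathcal K$ uniformly, and resamples the variables in $K$ from $\mu_j$ conditioned on the others.

> **Algorithm 2: Sample$(\hat{\mathbf y},\Pi,L,J,t)$**
>
> 1. Draw $\mathbf a$ from the product distribution $\mu_0$.
> 2. For $j=1,\dots,J$, apply $t$ block updates for $\mu_j$.
> 3. Return $\mathbf a$ if it is a model. Otherwise restart.

The analogue of Lemma 2 concerns two independent samples.

**Lemma 3 (Two samples).** *Suppose the predictor is $\nu$-accurate, and let $\rho\in(0,1)$ satisfy $\rho^2>3ed\chi_1(\nu)$. With probability at least $1-\eta$ over the input, the following holds for all $j$ and $L$. For independent $\mathbf a,\mathbf b\sim\mu_j$, the probability that $\mathrm{Dis}(\mathbf a,\mathbf b)$ has a component larger than $L$ is at most*
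$$\tau_L=\frac{n\rho^L}{(1-\rho)\eta}.$$

This gives mixing from a warm start, which is all that annealing needs.

**Lemma 4 (Warm-start mixing).** *Suppose the conclusion of Lemma 3 holds and $\tau_L<1$. Started from $\mu_{j-1}$, a sequence of $\lceil n|\mathcal K|\log(1/\tau_L)\rceil$ block updates for $\mu_j$ ends within total variation distance $2\sqrt{\tau_L}$ of $\mu_j$.*

**Theorem 2 (Sampling and counting).** *Fix $d,h,\nu$ with $d\chi_1(\nu)<1/(3e)$, and let $\eta\in(0,1)$. For every $\nu$-accurate predictor, with probability at least $1-\eta$ over the input, Mend does the following for every $\zeta\in(0,1)$:*

1. *it returns a model whose law is within total variation distance $\zeta$ of $\mu$;*
2. *it estimates $W$ to relative error $\zeta$, with probability at least $9/10$.*

*On these inputs, the expected running time is polynomial in the input length, $1/\eta$ and $1/\zeta$.*

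The proofs are in Appendix C. If $\hat{\mathbf y}_i$ is a softmax, the derivative of the semantic loss $-\log W$ [23] with respect to logit $(i,t)$ is $\hat y_{i,t}-\mu(a_i=t)$. Hence the theorem also covers training.

**Corollary 1 (Gradients).** *Under the hypotheses of Theorem 2, and on the same inputs, the semantic loss and all its logit derivatives can be estimated to additive error $\zeta$ in expected polynomial time.*

The proofs use accuracy only through (1), so they tolerate limited dependence. Suppose the variables split into $k$ classes, and the predictor is $\nu$-accurate on each class separately. Hölder's inequality bounds the left side of (1) at $\theta/k$ by $F(\theta)^{|U|/k}$. Both theorems then hold with $\chi^{1/k}$ in place of $\chi$.

## 4 Hardness Analysis

To allow unlimited compilation, we let a layer be any randomised circuit that depends on the constraints. Let $(\Pi_N)$ be a sequence of formulas of size polynomial in $N$. We call it *hard for a task* on a class of predictors if $\mathrm{NP}\subseteq\mathrm{P/poly}$ follows from the existence of polynomial-size circuits that succeed on $9/10$ of the inputs of every predictor in the class. Only predictions of polynomial bit length are used. Success on an input means:

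- **Projection:** returning an optimal model with probability at least $9/10$.
- **Sampling:** having an output law within total variation distance $1/10$ of $\mu$.
- **Counting:** estimating $W$ within a factor $2$ with probability at least $9/10$.

**Theorem 3 (Optimality).** *Let $\nu$ have bounded support. In each case below, there are satisfiable Boolean CNF formulas of degree at most $d$ that are hard on $\nu$-accurate predictors.*

1. *For projection: $d\chi_\infty(\nu)\ge35$, $\nu(m<0)>0$, and $\nu$ is supported on the attainable margins $|m|\le(1+\epsilon)^2/2$.*
2. *For sampling and for counting: $d\chi_1(\nu)\ge400$.*

The proof is in Appendix D. Its predictors start from independent margins and raise some of them. For one-hot predictions we can instead keep the errors exactly independent, by letting the label depend on them.

**Theorem 4 (Cubic law).** *Consider one-hot predictors whose error indicators are mutually independent with mean $\delta\le1/3$, and may be correlated with the label. If $\delta\le1/(136d^3)$, Theorem 1 applies to all constraints of degree at most $d$. If $\delta\ge2000/d^3$, some satisfiable Boolean CNF formulas of degree at most $d$ are hard for projection.*

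The proof is in Appendix E, and the idea is as follows. The constraints allow two strings of $\sigma$ errors to be retained if a path of $2\sigma-1$ correct predictions between them is overturned. This gains one unit of distance. Each string can serve only one path, so the choices propagate like a matching along a wire. Extending a wire by one period needs $\sigma$ new errors, but offers about $3\sigma$ steps with $\Theta(d)$ choices each. Long wires therefore exist once $\delta d^3$ is large.

By contrast, the argument of Lemma 2 applied to a single optimum replaces $u(m)$ by $m$, and (2) by $2\sqrt{\delta(1-\delta)}$. Thus for $\delta<(2ed)^{-2}$, with high probability the projection differs from the label only on components of size $O(\log n)$. For large $d$, this range overlaps the hard range of Theorem 4.

## 5 Related Work

Compiled neurosymbolic layers [2, 17] have costs determined by the constraints alone. Classifications of nearest-solution and minimum-cost problems [4, 9] restrict the constraint language and allow arbitrary predictions. Maene et al. [19] are closest in motivation, and their estimator for small $W$ uses a SAT oracle. Under its accuracy and degree hypotheses, Theorem 2 supplies weighted model samples without one. Noisy advice has also been used to improve approximation ratios for maximum constraint satisfaction [8].

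The closest algorithmic work is in coding theory. Kovalev and Pryadko [18] proved the one-optimum cluster bound for low-density parity-check codes and sketched a cluster search. Gottesman [10] treated local stochastic noise. A recent paper [24] gives minimum-weight decoding of general quantum LDPC codes in linear expected time at low noise. For parity constraints and one-hot predictions, a constant tractability threshold is therefore already known, with a better running time than ours. Theorem 1 covers arbitrary clauses and soft scores. Our main additions are the counting theorem and the matching thresholds.

Exchanging components of two independent samples is an idea of van den Berg [5], and our use of it follows the canonical paths of Jerrum and Sinclair [16]. The combination of weak Poincaré inequalities with annealing comes from Huang et al. [14]. Polymer methods [13] expand around known ground states, whereas our label is unknown and some deviations from it have large weight. Strong random fields are known to make the Ising model tractable [12]. A predictor that always gives odds $\omega<1$ against the label has $\chi_1=\omega$, so our bounds match the order of the hard-core threshold [21, 22] in that case. Hardness under random deletions is studied in [20].

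## 6 Conclusions

For bounded-degree knowledge, the accuracy of the network can replace the width of the constraints as the source of tractability. For $\nu$-accurate predictors, and under the hypotheses of Theorem 3, the largest tractable degree is $\Theta(1/\chi_\infty)$ for exact projection and $\Theta(1/\chi_1)$ for approximate probabilistic inference. Mend attains both orders without compilation. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no compilation improves either by more than a constant factor.

## A Limitations

The results are theoretical. The constants demand very accurate predictors, and the sampler's running time is a large polynomial. Global constraints of unbounded degree are not covered.

The lower bounds do not exclude finding a feasible point that is only approximately nearest. They also use either raised margins or a label correlated with the errors. If the margins are exactly i.i.d. and also independent of the label, our upper bounds apply, but we do not prove them tight.

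## B Proofs of Lemma 2 and Theorem 1

Here and below we use that $\mathcal G$ has at most $(ed)^s$ connected sets of size $s$ containing a given vertex [6, Lemma 2.1].

**Proof of Lemma 2.** The set $K=U\cap\mathrm{Dis}(\mathbf a,\mathbf y)$ is a union of components of $\mathrm{Dis}(\mathbf a,\mathbf y)$. By Lemma 1, $\mathbf a[K\leftarrow\mathbf y]$ satisfies every clause that $\mathbf a$ does. Optimality of $\mathbf a$ gives
$$\sum_{i\in K}m_i\le\sum_{i\in K}\big(c_i(a_i)-c_i(y_i)\big)\le0.$$
The same holds for $K'=U\cap\mathrm{Dis}(\mathbf b,\mathbf y)$. Add the two inequalities. Each $i\in U$ contributes $m_i$ or $2m_i$, hence at least $u(m_i)$. ∎

**Proof of Theorem 1.** *Satisfaction.* Suppose $\mathbf a$ satisfies $\varphi_1,\dots,\varphi_{j-1}$ and violates $\varphi_j$. For any model $\mathbf y$ of $\Pi$, some component $K$ of $\mathrm{Dis}(\mathbf a,\mathbf y)$ meets the scope of $\varphi_j$. By Lemma 1, $\mathbf a[K\leftarrow\mathbf y]$ is listed once $L\ge|K|$. So every iteration ends with a model of the clauses seen so far.

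*Consecutive optima.* Let $\mathbf a^j$ be the least model of $\{\varphi_1,\dots,\varphi_j\}$. Suppose a component $K$ of $\mathrm{Dis}(\mathbf a^{j-1},\mathbf a^j)$ misses the scope of $\varphi_j$. Exchange the two assignments on $K$. By Lemma 1, this gives a model of the first $j-1$ clauses other than $\mathbf a^{j-1}$, and a model of the first $j$ clauses other than $\mathbf a^j$. Both keys strictly increase while their sum is unchanged, a contradiction.

At most one component meets a clique. Hence $\mathrm{Dis}(\mathbf a^{j-1},\mathbf a^j)$ is either empty, or connected and meeting the scope of $\varphi_j$. In the latter case it lies in one component of $\mathrm{Dis}(\mathbf a^{j-1},\mathbf y)\cup\mathrm{Dis}(\mathbf a^j,\mathbf y)$.

*Exactness.* Choose $\theta\ge0$ with $edF(\theta)\le\rho$. By (1) and Markov's inequality, the probability that some connected $U$ with $|U|>L$ has $\sum_Uu(m_i)\le0$ is at most $n\sum_{s>L}\rho^s\le\eta$. Outside this event, Lemma 2 gives $|\mathrm{Dis}(\mathbf a^{j-1},\mathbf a^j)|\le L$ for every $j$. By induction, the algorithm holds $\mathbf a^j$ after iteration $j$ and never increases $L$.

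*Running time.* For fixed $d$ and $h$, each variable occurs in $O(1)$ distinct clauses, so $r=O(n)$. An iteration examines $O((edh)^L)$ candidates. Each is generated, checked and compared in $\mathrm{poly}(L)$ operations. ∎

## C Proofs of Lemmas 3 and 4 and Theorem 2

**Proof of Lemma 3.** Choose $\theta\in[0,1]$ with $3edF(\theta)\le\rho^2$. Fix the input, $j$ and a set $K$. Suppose $K$ is a union of components of $\mathrm{Dis}(\mathbf a,\mathbf y)$, and put $\mathbf a'=\mathbf a[K\leftarrow\mathbf y]$. Lemma 1 gives $v(\mathbf a')\le v(\mathbf a)$, so
$$\mu_j(\mathbf a)\le\mu_j(\mathbf a')\prod_{i\in K}\hat y_{i,a_i}/\hat y_{i,y_i}.$$
The pair $(\mathbf a',\mathbf a_K)$ determines $\mathbf a$. Summing over these pairs shows that the event has $\mu_j$-probability at most $\prod_Ke^{-m_i}$. As it is also at most $1$, it is at most $\prod_Ke^{-\theta m_i}$.

Let $\mathbf a,\mathbf b\sim\mu_j$ be independent. The probability that $U$ is a component of $\mathrm{Dis}(\mathbf a,\mathbf y)\cup\mathrm{Dis}(\mathbf b,\mathbf y)$ is therefore at most
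$$\sum_{K\cup K'=U}\ \prod_Ke^{-\theta m_i}\prod_{K'}e^{-\theta m_i}=\prod_U\big(2e^{-\theta m_i}+e^{-2\theta m_i}\big)\le\prod_U3e^{-\theta u(m_i)}.$$
Every component of $\mathrm{Dis}(\mathbf a,\mathbf b)$ lies in such a $U$. So the probability in the lemma is at most $\rho^LQ$, where
$$Q=\sum_{U\ne\emptyset\text{ connected}}\rho^{-|U|}\prod_U3e^{-\theta u(m_i)}.$$
This quantity depends on neither $j$ nor $L$. By (1), $\mathbb EQ\le n\sum_{s\ge1}\rho^s\le n/(1-\rho)$. Markov's inequality completes the proof. ∎

**Proof of Lemma 4.** Work in $L^2(\mu_j)$ and write $\tau=\tau_L$. Let $E_K$ be conditional expectation given the variables outside $K$. It is an orthogonal projector. Hence the update operator $P=|\mathcal K|^{-1}\sum_KE_K$ is self-adjoint with spectrum in $[0,1]$, and
$$\mathcal E(\psi):=\langle\psi,\psi-P\psi\rangle=|\mathcal K|^{-1}\sum_{K\in\mathcal K}\|\psi-E_K\psi\|^2.$$
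We claim that every $\psi$ with values in $[0,e]$ satisfies
$$\mathrm{Var}\,\psi\le n|\mathcal K|\,\mathcal E(\psi)+e^2\tau/2.\tag{3}$$

Draw $\mathbf a,\mathbf b\sim\mu_j$ independently, so that $\mathrm{Var}\,\psi=\frac12\mathbb E(\psi(\mathbf a)-\psi(\mathbf b))^2$. Let $\mathcal H$ be the event that all components of $\mathrm{Dis}(\mathbf a,\mathbf b)$ have size at most $L$. Its complement contributes at most $e^2\tau/2$ to the variance.

Obtain $(\mathbf a^{(i)},\mathbf b^{(i)})$ by exchanging all components whose least element is at most $i$. This map is an involution that preserves the disagreement set. By Lemma 1 it preserves $v(\mathbf a)+v(\mathbf b)$, and hence $\mu_j\otimes\mu_j$.

We have $\mathbf a^{(0)}=\mathbf a$ and $\mathbf a^{(n)}=\mathbf b$. Step $i$ is trivial unless some component $K$ has least element $i$, in which case $\mathbf a^{(i)}=\mathbf a^{(i-1)}[K\leftarrow\mathbf b^{(i-1)}]$. Cauchy–Schwarz and measure preservation give
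$$\mathbb E\big[\mathbf 1_{\mathcal H}(\psi(\mathbf a)-\psi(\mathbf b))^2\big]\le n\sum_{K\in\mathcal K}\mathbb E\big[\mathbf 1[\mathbf a=\mathbf b\text{ on }\partial K]\,(\psi(\mathbf a)-\psi(\mathbf a[K\leftarrow\mathbf b]))^2\big],$$
where $\partial K$ is the set of neighbours of $K$ outside $K$.

Condition on both assignments outside $K$. If they agree on $\partial K$, then $\mathbf a_K$ and $\mathbf b_K$ are independent with the same conditional law. So the term for $K$ is at most $2\|\psi-E_K\psi\|^2$. This proves (3).

Since $1/e\le\lambda^{v}\le1$, the density $\psi_0=\mu_{j-1}/\mu_j$ takes values in $[0,e]$. So does $\psi_t=P^t\psi_0$, the density after $t$ updates. As $P^2\preceq P$, we have $\mathrm{Var}\,\psi_{t+1}\le\mathrm{Var}\,\psi_t-\mathcal E(\psi_t)$. Together with (3) and $\mathrm{Var}\,\psi_0\le e^2/4$, this yields
$$\mathrm{Var}\,\psi_t\le\frac{e^2\tau}{2}+\frac{e^2}{4}\,e^{-t/(n|\mathcal K|)}.$$
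At the stated time, the total variation distance is at most $\frac12\sqrt{\mathrm{Var}\,\psi_t}\le2\sqrt\tau$. ∎

**Proof of Theorem 2.** Assume the conclusion of Lemma 3. Let $J$ be the least integer with $\lambda^J\le\frac\zeta8\prod_i\min_t\hat y_{i,t}$. It is polynomially bounded. Since $\Pi$ has a model,
$$W\le W_J\le W+\lambda^J\le(1+\zeta/8)W.$$
In particular, $\mu_J$ is within $\zeta/8$ of $\mu$.

Use the number of updates from Lemma 4. Markov kernels contract total variation, so the state after stage $j$ is within $2j\sqrt{\tau_L}$ of $\mu_j$. We can make this at most any $\zeta'>0$, for all $j\le J$, with $L=O(\log(nJ/(\eta\zeta')))$. Then $|\mathcal K|$ and the $h^L$ values examined per update are polynomial in $nJ/(\eta\zeta')$.

For sampling, take $\zeta'=\zeta/8$. One pass ends within $\zeta/4$ of $\mu$, and so it restarts with probability at most $\zeta/4$. The returned model is within $\zeta/2$ of $\mu$.

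For counting, write $W_J=\prod_{j=1}^J\mathbb E_{\mu_{j-1}}\lambda^{v}$. Each integrand lies in $[1/e,1]$. By Hoeffding's inequality [11], $O((J/\zeta)^2\log(2J))$ exact samples per factor estimate all factors to relative error $\zeta/(4J)$, with probability at least $19/20$. The product then has relative error at most $\zeta$ as an estimate of $W$. Generate the samples by independent runs, with $1/\zeta'$ equal to $20$ times their total number. This loses at most a further $1/20$ in probability. ∎

## D Proof of Theorem 3

By the PCP theorem [3], there is $\alpha\in(0,1)$ for which the following is NP-hard. Given a 3-CNF formula $\Phi$ with $M$ clauses, distinguish $\mathrm{opt}(\Phi)=M$ from $\mathrm{opt}(\Phi)\le(1-\alpha)M$. Here $\mathrm{opt}$ is the largest number of simultaneously satisfiable clauses.

We use a universal form of Karp's graph [15]. The graph $\Gamma$ has $N=6M^2$ vertices, one for each pair of a clause index in $[M]$ and a literal over $3M$ variables. Two vertices are adjacent if they have the same index or opposite literals. A formula $\Phi$ selects the set $S$ of pairs that occur in it. Then $|S|\le3M$, and $\Gamma[S]$ has independence number $\mathrm{opt}(\Phi)$. Our constraints will depend on $\Gamma$ but not on $\Phi$. All asymptotics are as $N\to\infty$.

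### D.1 The Constraints

Take a constant $D\ge2$, and integers $f\ge2$ and $\sigma\ge1$ of size $O(\log N)$. Put
$$k=4f+8\lceil\log_2N\rceil,\qquad R=2fk^2,\qquad \ell=(|E(\Gamma)|+1)R+f,$$
and write $\ell/f=2I+1$. The Boolean variables are the edges of the following multigraph, and value $1$ means that the edge is *selected*.

- Each vertex $w$ of $\Gamma$ has a *wire*, with nodes $(w,t,s)$ for $0\le t\le\ell$ and $s\in[D]^k$. For $t<\ell$, forward edges join $(w,t,s_1\cdots s_k)$ to $(w,t+1,s_2\cdots s_kx)$ for all $x\in[D]$.
- Wire nodes with $f\mid t$ are *stations*. A forward path of length $f$ between two stations is a *connector*.
- Each station has a private *pendant*. This is a path from the station through $\sigma$ new nodes, in which every step is a layer of $D$ parallel edges.

The formula $\Pi_N$ expresses the following conditions in CNF.

1. At a non-station wire node or an inner pendant node, either no incident edge is selected, or exactly one on each side is.
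2. At a station, either no incident edge is selected, or exactly one wire edge and exactly one pendant edge are.
3. If $\{w,w'\}$ is the $c$-th edge of $\Gamma$, then for no $s$ do both $(w,cR,s)$ and $(w',cR,s)$ have a selected forward edge.

The number $n$ of variables is polynomial in $N$. The degree is at most $(3D-1)+(2D-1)+D=6D-2$.

A *piece* is a connector together with a full path through the pendant at each of its ends. The models are exactly the node-disjoint unions of pieces that obey condition 3. In particular, $\mathbf 0$ is a model.

### D.2 Finding the Wires in the Noise

A *layout* assigns to each wire a string $(x_{w,t})_{1-k\le t\le\ell}$ over $[D]$. For the $c$-th edge $\{w,w'\}$ of $\Gamma$, the two strings must agree on the window $(cR-k,cR]$. Each string traces a path through its wire, visiting $(w,t,x_{w,t-k+1}\cdots x_{w,t})$ at time $t$. This path has $2I+2$ stations and $2I+1$ connectors.

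Give the edges i.i.d. margins. Fix a property of the $f$ margins of a connector, with probability $p$. Fix also a property of the margins of a pendant, with probability $q$. A layout is *good* if all its connectors and the pendants of all its stations have these properties.

**Lemma 5 (Embedding).** *If $D^fpq\ge1.05^f$, then a good layout exists with probability $1-o(1)$.*

*Proof.* Let $X$ count the good layouts. Different connector positions and station positions involve disjoint variables. At one connector position, two layouts both succeed with probability $p^2$ if they share no edge there, and with probability at most $p$ otherwise. Stations behave in the same way. Hence
$$\mathbb EX^2/(\mathbb EX)^2\le\mathbb E\big[p^{-n_1}q^{-n_2}\big].$$
The right side averages over two independent uniform layouts. Here $n_1$ counts connector positions with a shared edge, and $n_2$ counts shared stations.

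A *run* is a maximal interval of at least $k$ positions of one wire on which the two strings agree. A run of length $k+j$ yields $j+1$ consecutive shared nodes, and all shared nodes and edges arise from runs. The run adds at most $j/f+2$ to each of $n_1$ and $n_2$. It therefore contributes a factor of at most
$$(pq)^{-(j/f+2)}\le D^{2f}(D/1.05)^j.$$

To handle the identified windows, let one of the two wires *own* the first half of each such window, and let the other own the second half. Every other digit is owned by its wire. The owned digits of a uniform layout are independent and uniform.

An interval of length $k+j$ meets at most $1+(j+2k)/R$ windows. Since $R\ge k^2$, its wire owns at least $k/2-1+j-j/k$ of its digits. For disjoint intervals, including intervals on different wires, agreement on these digits gives independent events. Summing over all possible families of runs,
$$\mathbb E\big[p^{-n_1}q^{-n_2}\big]\le\exp\Big(N(\ell+1)\,D^{2f+1-k/2}\sum_{j\ge0}\big(D^{1/k}/1.05\big)^j\Big).$$
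The series is bounded for large $N$. Also $\ell=O(N^2\log^3N)$ and $D^{2f-k/2}\le N^{-4}$. So the right side is $1+o(1)$, and $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2\to1$. ∎

Given a layout, choose one path through the pendant of each of its stations. Call an edge *kept* if its wire is in $S$ and it lies on the layout or on a chosen path. The *score* of a model that uses only kept edges is its number of pieces minus $|S|I$.

**Lemma 6 (Score).** *The maximum score is $\mathrm{opt}(\Phi)$. For large $N$, at most $N^{8(3M-z)}$ such models have score $z$.*

*Proof.* On each wire of $S$, the pieces form a matching of a path with $2I+2$ stations. It has at most $I$ connectors, unless it consists of all $I+1$ odd-numbered ones. A connector starting at a time $cR$ is odd-numbered. By condition 3, the perfectly matched wires thus form an independent set of $\Gamma[S]$. Conversely, any independent set is realised by taking the odd connectors on its wires and the even connectors on the other wires of $S$.

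A model of score $z$ leaves $2(|S|-z)$ stations unmatched, and these determine it. The layout has at most $N^4$ stations for large $N$. ∎

### D.3 Choosing the Properties

Let $\nu$ be supported on $[-\kappa,\kappa]$. For projection, take $\kappa=(1+\epsilon)^2/2$.

**Lemma 7 (Blocks).** *Suppose $\delta:=\nu(m<0)>0$ and $D\chi_\infty(\nu)\ge5$. For every large integer $T$ there are integers $2\le f\le T$, $1\le\sigma\le T$ and $g=\Omega(T)$, and a real $B\in[0,\kappa f]$, such that $D^fpq\ge1.05^T$ for these properties:*

- *the margins of the connector sum to at most $B$;*
- *the margins of some path through the pendant sum to at most $-A$, where $A=(B+g)/2$.*

*Proof.* The inequality $D^fpq\ge1.05^T$ itself forces $f\ge2$ for large $T$.

*Case $\delta D\ge2$.* Choose $t>0$ with $D\,\nu(m\le-t)\ge1.9$. Take $f=\sigma=\lfloor T/2\rfloor$, $B=0$ and $g=\lfloor2\sigma t\rfloor$. Then $p\ge(2/D)^f$ and $q\ge(1-e^{-1.9})^\sigma\ge0.85^\sigma$. So $D^fpq\ge1.7^f$, which suffices.

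*Case $\delta D<2$.* The Cramér–Chernoff theorem [7] states that bounded i.i.d. variables $X_i$ satisfy
$$\Pr[X_1+\dots+X_T\le0]^{1/T}\to\inf_{\theta\ge0}\mathbb Ee^{-\theta X_1}.$$
Apply it to $X_i=u(m_i)+\gamma$. Since $\delta>0$, the function $F$ grows exponentially, so $\inf_\theta e^{-\theta\gamma}F(\theta)\to\chi_\infty$ as $\gamma\downarrow0$. Hence, for some $\gamma>0$ and all large $T$,
$$\Pr\Big[\sum_{i\le T}u(m_i)\le-\gamma T\Big]\ge(0.99\chi_\infty)^T.$$

Partition this event by the set of negative coordinates, and by the sum of the other margins rounded up to a multiple of $\kappa$. Some cell has probability at least $(0.495\chi_\infty)^T/(T+1)$. Let it have $\sigma\ge1$ negative coordinates, $f=T-\sigma$ others, and rounded sum $B\le\kappa f$. Put $g=\lfloor\gamma T-\kappa\rfloor$.

In this cell the negative margins sum to at most $-A$. So its probability is at most $pq_0$, where $q_0$ is the probability that $\sigma$ margins are all negative with sum at most $-A$.

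A pendant layer contains a negative margin with probability $1-(1-\delta)^D\ge0.43\,\delta D$. Given this, its first negative margin has law $\nu(\cdot\mid m<0)$. Thus $q\ge(0.43D)^\sigma q_0$, and for large $T$,
$$D^fpq\ge\frac{(0.43\cdot0.495\,D\chi_\infty)^T}{T+1}\ge\frac{1.06^T}{T+1}\ge1.05^T.\qquad∎$$

### D.4 The Reduction

We first prove that all three tasks are hard when $\nu(m<0)>0$ and $d\chi_\infty\ge35$. Put $D=\lfloor d/6\rfloor$. Since $\chi_\infty\le1$, we have $D\chi_\infty\ge5$. Apply Lemma 7 with $T=\Theta(\log N)$ large enough that $g\ge(25/\alpha)\log N$, and build $\Pi_N$.

**The predictor.** The label is $\mathbf 0$. Define the *top value* to be $\kappa$ for projection and $(\kappa+2)n$ for probabilistic inference. Draw i.i.d. margins from $\nu$. If there is no good layout, which has probability $o(1)$ by Lemma 5, raise them all to the top value. Otherwise proceed as follows.

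1. Fix a good layout, and witnessing paths through its pendants.
2. Raise margins within $[-\kappa,\kappa]$ until each of its connectors sums to exactly $B$ and each chosen path to exactly $-A$.
3. Raise the margin of every edge that is not kept to the top value.

For a Boolean variable, either kind of margin is a continuous increasing function of the probability given to the label. A further increase of at most $1/(10n)$ per margin therefore makes the predictions rational, with polynomial bit length. The resulting predictor is $\nu$-accurate.

Write $\mathrm{cost}(\mathbf a)=\sum_im_ia_i$. The final rounding changes each cost by at most $0.1$. We compute with the unrounded margins, since the tests below tolerate this error.

**Projection.** The projection minimises $\mathrm{cost}$. Every connector of the multigraph costs at least $B\ge0$, by comparison with the layout at each time step. A pendant path costs at least $-A$ at a station on a kept connector. At any other station it costs $\kappa\sigma$, and $\kappa\sigma\ge A$ because $q>0$.

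So a piece has nonnegative cost unless both of its stations lie on kept connectors. In that case its connector is the kept one, since $f\le k$ and the endpoints determine all digits. Its cost is then at least $B-2A=-g$, with equality for the kept pendant paths.

Deleting pieces and rerouting pendant paths preserve feasibility. By Lemma 6, the minimum cost is therefore $-g(|S|I+\mathrm{opt}(\Phi))$. An optimal model thus reveals $\mathrm{opt}(\Phi)$.

**Sampling and counting.** Here $\mathrm{wt}(\mathbf a)/\mathrm{wt}(\mathbf 0)=e^{-\mathrm{cost}(\mathbf a)}$, and we measure weights on this scale. Put $\Xi=e^{g(|S|I+M)}\ge1$. Assignments that select an edge that is not kept have total weight at most $2^ne^{-2n}=o(\Xi)$. By Lemma 6, the remaining models of score at most $(1-\alpha)M$ have total weight at most
$$e^{g|S|I}\sum_{z\le(1-\alpha)M}N^{8(3M-z)}e^{gz}\le2N^{24M}e^{-g\alpha M}\,\Xi\le2N^{-M}\,\Xi .$$

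If $\mathrm{opt}(\Phi)\le(1-\alpha)M$, there are no other models, so $W/\mathrm{wt}(\mathbf 0)=o(\Xi)$. If $\Phi$ is satisfiable, then $W/\mathrm{wt}(\mathbf 0)\ge\Xi$. Moreover, with probability $1-o(1)$ a sample from $\mu$ then uses only kept edges and has score above $(1-\alpha)M$. Either a factor-2 estimate or an approximate sample distinguishes the two cases.

**Removing the randomness.** For each task, a successful circuit gives a test that is correct with probability at least $0.8-o(1)$ on every $\Phi$ satisfying the promise. Steps 1 and 2 do not depend on $\Phi$. Given their rounded outcome, the prediction and the test are computable from $\Phi$ in polynomial time.

Following Adleman [1], take a majority over polynomially many independent outcomes and circuit seeds. By a union bound, some choice is correct for all such $\Phi$ with $M$ clauses. Hard-wiring it gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. This proves part 1.

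### D.5 From $\chi_\infty$ to $\chi_1$

Assume $d\chi_1\ge400$, and put $\xi=\mathbb E[e^{-m}\mathbf 1_{m\ge0}]\le1$. For $\theta\ge1$,
$$F(\theta)\ge\mathbb E[e^{-2m}\mathbf 1_{m<0}]=F(1)-\xi\ge\chi_1-\xi .$$
If $d\xi<355$, this gives both $\nu(m<0)>0$ and $d\chi_\infty\ge35$, so Section D.4 applies.

Otherwise put $D_0=\lfloor d/71\rfloor$, so that $D_0\xi\ge4$. Let $\nu'$ be the bounded law of $-\log\sum_{i\le D_0}e^{-m_i}$, for independent $m_i\sim\nu$. The sum $\sum_ie^{-m_i}\mathbf 1_{m_i\ge0}$ has mean at least $4$ and variance at most its mean. By Chebyshev's inequality, it exceeds $1$ with probability at least $5/9$. Hence $\chi_\infty(\nu')\ge\nu'(m<0)\ge5/9$, and Section D.4 applies to $\nu'$ at degree $70$.

In that construction, replace each variable by a group of $D_0$ variables, at most one of which may be selected. Apply the original constraints to the disjunctions of the groups. The degree is at most $71D_0\le d$.

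A group acts exactly like one variable of margin $-\log\sum_ie^{-m_i}$. The ratio $W/\mathrm{wt}(\mathbf 0)$ is unchanged, and taking disjunctions maps the new conditioned distribution to the old one. Any increase of a group's margin is obtained by increasing its members equally. Rounding each member up by at most $1/(10n)$ raises the group's margin by at most the same amount. The reduction therefore runs with a $\nu$-accurate predictor, which proves part 2. ∎

## E Proof of Theorem 4

If $\delta\le1/(136d^3)$, then (2) gives $(ed\chi_\infty)^3\le27e^3/(4\cdot136)<1$, as Theorem 1 requires.

Now let $2000/d^3\le\delta\le1/3$. Then $d\ge19$, so $D=\lfloor d/6\rfloor\ge3d/23$. Hence $D\ge3$ and $\delta D^3\ge4$.

Use Section D.1 with $f=2\sigma-1$. Require a connector to contain no error, and a pendant to contain an error in every layer. Then $p=(1-\delta)^f$ and $q=\beta^\sigma$, where
$$\beta=1-(1-\delta)^D\ge0.63\min(1,\delta D).$$
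We have $D^2(1-\delta)^2\beta\ge\frac49\cdot0.63\cdot4>1.05^2$. So Lemma 5 applies for a large constant $\sigma$. In a good layout, choose pendant paths made of errors.

For each of the $n$ variables, add a *switch*: a chain of $n^2$ new variables, with consecutive ones constrained to be equal. The original variable may be selected only if the first variable of its switch is $1$. The degree is at most $6D-1\le d$.

Draw independent errors of rate $\delta$ on all variables. The label is $0$ on the original variables, and it sets a switch to $1$ exactly when its edge is kept. If no good layout exists, the label is $\mathbf 0$. The prediction is the label with the errors applied, so the error indicators are exactly independent.

By Hoeffding's inequality, with probability $1-o(1)$ every switch contains at most $0.4n^2$ errors. Changing a switch from its label then adds at least $0.2n^2>n$ to the distance. So every nearest model agrees with the label on all switches, and selects only kept edges.

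Each piece of such a model lowers the distance by $2\sigma-f=1$. By Lemma 6, a nearest model has exactly $|S|I+\mathrm{opt}(\Phi)$ pieces. The errors and the layout do not depend on $\Phi$, so the randomness can be removed as in Section D.4. ∎
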